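# A Short Proof of the Central Limit Theorem for Gradient Boosting Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Tan and Hooker (2025) state a central limit theorem (CLT) for two regularized boosting algorithms, one using dropout and the other growing trees in parallel. We give a short, self-contained proof that treats both at once. After rescaling, the prediction weights of either algorithm solve the same contraction equation. Iterating it and applying Cauchy–Schwarz gives one inequality, which controls both the bias and the Lindeberg condition. The proof dispenses with three hypotheses of the original theorem: median splits, a bound on the number of tree structures, and sub-Gaussian tails. It also yields a rate of normal approximation.

## 1 Introduction

Each tree in a gradient boosting ensemble (Friedman, 2001) is fit to the residuals of earlier trees, which makes the sampling distribution of the ensemble hard to describe. Zhou and Hooker (2022) showed that averaging the trees, a scheme they call Boulevard, leads to a kernel ridge regression (KRR) with asymptotically normal predictions. Fang, Tan and Hooker (2025), henceforth FTH, introduced a dropout variant, BRAT-D, and a parallel variant, BRAT-P. Their main result, Theorem 2, is a CLT for these algorithms and is the basis of their intervals and tests.

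Their proof, the only one we know of, uses eight lemmas and an intermediate fixed-design CLT. It estimates the order of the variance, bounds the weights outside a logarithmically enlarged neighborhood, and passes to random designs by a Borel–Cantelli argument. BRAT-P receives an additional analysis of median splits. We replace these steps with a single estimate on the weights.

**Other literature.** Fang et al. (2026) adapt the Boulevard analysis to additive models, again restricting the number of tree structures. Dombry and Duchamps (2026) prove a functional CLT for infinitesimal boosting, a different procedure, centered at its population trajectory.

From Zhou and Hooker (2022) we take the basic properties of the tree kernel, the split into bias and noise, and the observation that each multiplication by the kernel spreads influence by at most one leaf diameter. The series we use is the classical Richardson iteration. Localizing the inverse of a positive definite band matrix by polynomial approximation is the method of Demko, Moss and Smith (1984); see also Bickel and Lindner (2010), and Cattaneo, Farrell and Feng (2020) for banded inverses in regression. Wager and Walther (2015) approximate leaves by a fixed family of boxes, as we do. Our convergence argument uses the supermartingale device of Robbins and Siegmund (1971).

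**Theoretical contributions.**

1. *One proof for both algorithms.* The CLT (Theorem 2) follows from one localization inequality (Lemma 1) and an elementary count of points in leaves. The order of the variance is never needed. Appendices B and C contain the whole argument.
2. *Fewer hypotheses.* Assumptions 6 and 7 of FTH are dropped, and the noise needs only a finite variance.
3. *A self-contained treatment.* We also prove that the algorithms converge to their KRR limits (Theorem 1), without truncating residuals. No result from the boosting literature is assumed.

## 2 Setup

We observe $y_i=f(x_i)+\epsilon_i$ for $i=1,\dots,n$, with $x_i\in[0,1]^d$. Write $\mathbf X$ for the design, and $\mathbf y$, $f(\mathbf X)$, $\boldsymbol\epsilon$ for the corresponding vectors in $\mathbb R^n$. The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1$ is the all-ones vector.

**Regression trees.** A tree structure is a partition of $[0,1]^d$ into axis-parallel boxes, called leaves. Let $A(u)$ be the leaf containing $u$, and let $N(u)$ be the number of training points in it. Each tree uses a subsample $G$, which contains each index independently with probability $\xi$. A tree fit to $\mathbf z\in\mathbb R^n$ predicts $\langle \mathbf s(u),\mathbf z\rangle$ at $u$, where

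$$
s_j(u)=\frac{1\{j\in G,\ x_j\in A(u)\}}{\#\{i\in G:\ x_i\in A(u)\}},\qquad 0/0:=0 .
$$

Structures are drawn from a law $\mathcal Q_n$, subject to the two standard Boulevard conditions. Our assumptions are numbered as in FTH.

**Assumption 1 (Structure–value isolation).** The law $\mathcal Q_n$ may depend on $\mathbf X$ and on auxiliary randomness, but $(\mathbf X,\mathcal Q_n)$ is independent of $\boldsymbol\epsilon$.

**Assumption 2 (Non-adaptivity).** After some round $b'$, conditionally on the data, $\mathcal Q_n$ and all earlier rounds, each new structure has law $\mathcal Q_n$. The structure, the subsample and any dropout indicators are drawn independently.

**The tree kernel.** Let $\mathbf k(u)$ be the mean of $\mathbf s(u)$ over the structure and subsample, and let $\mathbf K$ be the matrix with rows $\mathbf k(x_i)^\top$. The points in a leaf are subsampled exchangeably, and their weights sum to one unless $G$ misses them all. Hence

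$$
k_j(u)=\mathbb E_{\mathcal Q_n}\!\left[1\{x_j\in A(u)\}\,\frac{1-(1-\xi)^{N(u)}}{N(u)}\right]. \tag{1}
$$

For a fixed structure, the resulting matrix is block diagonal. Each block is the orthogonal projection onto the constants on a leaf, multiplied by a number in $[0,1]$. Averaging over structures shows that $\mathbf K$ is symmetric and

$$
0\preceq \mathbf K\preceq \mathbf I. \tag{2}
$$

## 3 Algorithms

Round $b$ produces $J$ trees $t_{b,1},\dots,t_{b,J}$ (FTH write $K$ for $J$). Put $\bar t_{b,j}=b^{-1}\sum_{s\le b}t_{s,j}$. Boldface denotes the vector of values at the training points.

**Random dropout (BRAT-D).** Here $J=1$, and $\lambda,q\in(0,1]$ are the learning rate and retention probability. Start with $t_{1,1}=0$, and fit $t_{b+1,1}$ to

$$
\mathbf z_{b,1}=\mathbf y-\frac{\lambda}{b}\sum_{s\le b}\eta_{b,s}\,\mathbf t_{s,1},
$$

where the $\eta_{b,s}$ are independent Bernoulli$(q)$ variables. The predictor after round $b\ge2$ is $\frac{\lambda b}{b-1}\bar t_{b,1}$. Taking $q=1$ gives Boulevard.

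**Parallel boosting (BRAT-P).** Here $J\ge2$, and the first round consists of $J$ ordinary boosting steps. Afterwards, fit $t_{b+1,j}$ to

$$
\mathbf z_{b,j}=\mathbf y-\sum_{l\ne j}\bar{\mathbf t}_{b,l}.
$$

The predictor after round $b$ is $\sum_j\bar t_{b,j}$.

**A common form for the weights.** Fix a test point $x$ and write $\mathbf k=\mathbf k(x)$. The KRR weights of the two algorithms are

$$
\mathbf r^D=(\lambda^{-1}\mathbf I+q\mathbf K)^{-1}\mathbf k,\qquad
\mathbf r^P=J\big(\mathbf I+(J-1)\mathbf K\big)^{-1}\mathbf k .
$$

Both have the form $c\,\mathbf w$, where $\mathbf w=(1+\gamma)(\mathbf I+\gamma\mathbf K)^{-1}\mathbf k$ and

$$
(\gamma,c)=\Big(\lambda q,\ \frac{\lambda}{1+\lambda q}\Big)\ \text{ for BRAT-D},\qquad
(\gamma,c)=(J-1,\ 1)\ \text{ for BRAT-P}.
$$

With $\theta=\gamma/(1+\gamma)\in(0,1)$, the definition of $\mathbf w$ rearranges to

$$
\mathbf w=\mathbf k+\theta(\mathbf I-\mathbf K)\mathbf w. \tag{3}
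$$

By (2), the right side is a Euclidean contraction in $\mathbf w$, however large $\gamma$ is.

## 4 Theoretical Guarantees

**Finite-sample convergence to KRR.** We first identify the estimators that the CLT concerns.

**Theorem 1 (Convergence to KRR).** *Fix the data and $\mathcal Q_n$, and suppose Assumption 2 holds. As $b\to\infty$, the predictions of BRAT-D and BRAT-P at $x$ converge almost surely to*

$$
\widehat f^D_n(x)=\langle\mathbf r^D,\mathbf y\rangle\qquad\text{and}\qquad \widehat f^P_n(x)=\langle\mathbf r^P,\mathbf y\rangle .
$$

The proof is in Appendix A. A reader who takes these formulas as definitions can skip it.

**A central limit theorem.** We now specify the regression model and the geometry of the leaves.

**Assumption 3 (Lipschitz regression).** The $x_i$ are i.i.d. with a density satisfying $0<c_1\le\mu\le c_2<\infty$ on its support $\mathcal X\subseteq[0,1]^d$. The function $f$ is $L$-Lipschitz on $\mathcal X$. The $\epsilon_i$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.

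**Assumption 4 (Leaf diameter).** Every leaf has diameter at most $h=C_0n^{-1/(d+1)}$, for some constant $C_0$.

**Assumption 5 (Leaf size).** For some $c_0,\nu>0$, every leaf $A$ meeting $\mathcal X$ satisfies $\operatorname{vol}(A\cap\mathcal X)\ge c_0n^{-\frac{d+1}{d+2}+\nu}$.

**Theorem 2 (Central limit theorem).** *Suppose Assumptions 1–5 hold. Fix $x\in\mathcal X$, $\lambda,q\in(0,1]$ for BRAT-D, and $J\ge2$ for BRAT-P. Let $\xi\in(0,1]$ be fixed or, more generally, satisfy $\xi\ge n^{-1/(d+2)}\log n$ for large $n$. Then, as $n\to\infty$,*

$$
\frac{\widehat f^D_n(x)-\frac{\lambda}{1+\lambda q}f(x)}{\|\mathbf r^D\|}\xrightarrow{d}\mathcal N(0,\sigma^2),
\qquad
\frac{\widehat f^P_n(x)-f(x)}{\|\mathbf r^P\|}\xrightarrow{d}\mathcal N(0,\sigma^2).
$$

The denominators are nonzero with probability tending to one, and the ratios may be defined arbitrarily otherwise.

This is Theorem 2 of FTH under weaker hypotheses. Three points in their statement need clarification.

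- Their display centers BRAT-D at $\frac{1+\lambda q}{\lambda}f(x)$. This is a misprint: their Section 3 and Appendix E use the reciprocal factor, as we do.
- The limiting variance $\sigma^2$ is the actual noise variance, as in Zhou and Hooker (2022), and not merely a variance proxy.
- Their quantity $v_n$ is the lower bound on leaf volume from Zhou and Hooker (2022), where $\mathcal X=[0,1]^d$. In that case Theorem 2 covers every $x\in[0,1]^d$, including the boundary. For a smaller support, we measure volume within $\mathcal X$ and take $x\in\mathcal X$, since $f$ is not identified elsewhere.

Assumption 5 is used only to place $n^{1/(d+2)}$ training points in each leaf meeting $\mathcal X$. One may assume that count directly instead.

**Understanding the proof.** The key estimate says that $\mathbf w$ satisfies the same bounds as a vector supported on the $O(nh^d)$ points within distance $h$ of $x$.

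**Lemma 1 (Localization).** *Let $M_0=\sum_i|w_i|$ and $M_1=\sum_i|w_i|\,\|x_i-x\|$. Under Assumptions 3 and 4,*

$$
\mathbb E\,\frac{M_p}{\|\mathbf w\|}\le C\,h^p\sqrt{nh^d},\qquad p=0,1,
$$

*where $C$ depends only on $\theta$, $d$ and $c_2$.*

The case $p=0$ controls the largest weight, and the case $p=1$ controls the smoothing bias. Both bounds are already relative to the standard deviation, which therefore needs no separate estimate.

The simplification comes from expanding in powers of $\theta(\mathbf I-\mathbf K)$. FTH, following Zhou and Hooker, expand in powers of $-\gamma\mathbf K$. The rows of $\mathbf K$ sum to nearly one, so its top eigenvalue is nearly one, and that expansion decays at a fixed geometric rate only when $\gamma<1$. For BRAT-P with $J\ge3$ it diverges. Our argument thus also closes a gap in their Appendices C and D.

The proof gives a rate with little extra work.

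**Corollary 1 (Normal approximation).** *In the setting of Theorem 2, suppose also that $\mathbb E|\epsilon_1|^3<\infty$. If $T_n$ is either of the two ratios, then, uniformly in $x\in\mathcal X$,*

$$
\sup_{t\in\mathbb R}\big|\mathbb P(T_n\le\sigma t)-\Phi(t)\big|=O\big(n^{-\frac{d}{2(d+1)(d+2)}}\big).
$$

## 5 Conclusions and Further Work

Dropout and parallel training enter the CLT only through the scalar $\theta$ in (3). The proof needs only that $\mathbf K$ is a positive semidefinite contraction with short range, small entries and row sums near one. It still relies on structure–value isolation and non-adaptivity, and it takes $b\to\infty$ before $n\to\infty$. Response-dependent splits and finite ensembles would require further arguments.

## References

- Bickel, P. J. and Lindner, M. (2010). Approximating the inverse of banded matrices by banded matrices with applications to probability and statistics. arXiv:1002.4545.
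- Cattaneo, M. D., Farrell, M. H. and Feng, Y. (2020). Large sample properties of partitioning-based series estimators. *Annals of Statistics* 48. arXiv:1804.04916.
- Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation* 43, 491–499.
- Dombry, C. and Duchamps, J.-J. (2026). A functional central limit theorem for kernel gradient flow and infinitesimal gradient boosting. arXiv:2606.25494.
- Fang, H., Tan, K. and Hooker, G. (2025). Statistical inference for gradient boosting regression. *Advances in Neural Information Processing Systems* 38. arXiv:2509.23127, whose numbering we follow.
- Fang, H., Tan, K., Pipping-Gamón, J. and Hooker, G. (2026). Statistical inference for explainable boosting machines. arXiv:2601.18857.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
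- Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Annals of Statistics* 29, 1189–1232.
- Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press.
- Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.
- Zhou, Y. and Hooker, G. (2022). Boulevard: regularized stochastic gradient boosted trees and their limiting distribution. *Journal of Machine Learning Research* 23(183), 1–44.

## Appendix A. Finite Sample Convergence

*Proof of Theorem 1.* Take $b'\ge2$ and condition on the data, $\mathcal Q_n$ and the first $b'$ rounds. Constants in this appendix may depend on these. For $b\ge b'$, let $\mathbb E_b$ denote expectation given the first $b$ rounds.

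**Drift.** Put $\mathbf z^*=(\mathbf I+\gamma\mathbf K)^{-1}\mathbf y$, and define

$$
\mathbf e_{b,j}=\bar{\mathbf t}_{b,j}-\mathbf K\mathbf z^*,\qquad
\mathbf g_b=\sum_j\mathbf e_{b,j},\qquad
\boldsymbol\Delta_{b,j}=\mathbf t_{b+1,j}-\bar{\mathbf t}_{b,j}.
$$

Stacking over $j$ gives $\mathbf e_{b+1}=\mathbf e_b+\boldsymbol\Delta_b/(b+1)$. Let $H$ be the $1\times1$ matrix $(\gamma)$ for BRAT-D, and the $J\times J$ matrix $\mathbf 1\mathbf 1^\top-\mathbf I$ for BRAT-P. In both cases $H$ is symmetric, its rows sum to $\gamma$, and $H\succeq-\mathbf I$. The residuals satisfy $\mathbb E_b\mathbf z_{b,j}=\mathbf z^*-\sum_lH_{jl}\mathbf e_{b,l}$, and Assumption 2 gives $\mathbb E_b\mathbf t_{b+1,j}=\mathbf K\,\mathbb E_b\mathbf z_{b,j}$. Therefore

$$
\mathbb E_b\boldsymbol\Delta_b=-(\mathbf I+H\otimes\mathbf K)\mathbf e_b,\qquad
\mathbb E_b\sum_j\boldsymbol\Delta_{b,j}=-(\mathbf I+\gamma\mathbf K)\mathbf g_b. \tag{4}
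$$

By (2), we have $\mathbf I+H\otimes\mathbf K\succeq0$ and $\mathbf I+\gamma\mathbf K\succeq\mathbf I$.

**Size of a step.** A tree fit to $\mathbf z$ is bounded by $\|\mathbf z\|_\infty$. We claim that

$$
\max_j\|\mathbf z_{b,j}\|_\infty+\|\boldsymbol\Delta_b\|\le C(\log b+\|\mathbf e_b\|). \tag{5}
$$

For BRAT-P this follows from $\mathbf z_{b,j}=\mathbf z^*-\sum_{l\ne j}\mathbf e_{b,l}$. For BRAT-D, put $\alpha_b=b^{-1}\sum_{s\le b}\|\mathbf t_{s,1}\|_\infty$. Since $\lambda\le1$, for all $b\ge1$ we have

$$
\|\mathbf t_{b+1,1}\|_\infty\le\|\mathbf z_{b,1}\|_\infty\le\|\mathbf y\|_\infty+\alpha_b .
$$

Thus $\alpha_{b+1}\le\alpha_b+\|\mathbf y\|_\infty/(b+1)$, so $\alpha_b\le\|\mathbf y\|_\infty\log b$, and (5) follows.

**A supermartingale.** Expanding squares and using (4) and (5) gives

$$
\mathbb E_b\|\mathbf e_{b+1}\|^2\le\|\mathbf e_b\|^2+R_b,\qquad
\mathbb E_b\|\mathbf g_{b+1}\|^2\le\frac{b-1}{b+1}\|\mathbf g_b\|^2+R_b,
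$$

where $R_b=Cb^{-2}(\log^2b+\|\mathbf e_b\|^2)$. Set $W_b=1+\|\mathbf e_b\|^2+\sqrt b\,\|\mathbf g_b\|^2$. Since $(b-1)/\sqrt{b+1}\le\sqrt b$,

$$
\mathbb E_bW_{b+1}\le(1+Cb^{-3/2}\log^2b)\,W_b .
$$

These factors have a finite product, and dividing $W_b$ by the partial products gives a nonnegative supermartingale. Hence $W_b$ is bounded almost surely and in mean. In particular, $\mathbf g_b\to0$ almost surely and $\mathbb E\|\mathbf e_b\|^2=O(1)$.

**The test point.** Let $D_b=\sum_jt_{b+1,j}(x)$. Then, almost surely,

$$
\mathbb E_bD_b=\langle\mathbf k,\,J\mathbf z^*-\gamma\mathbf g_b\rangle\longrightarrow J\langle\mathbf k,\mathbf z^*\rangle .
$$

By (5), $\mathbb ED_b^2=O(\log^2b)$. The martingale $\sum_b(D_b-\mathbb E_bD_b)/b$ is therefore bounded in $L^2$ and converges almost surely. Kronecker's lemma now gives $\sum_j\bar t_{b,j}(x)\to J\langle\mathbf k,\mathbf z^*\rangle$. For BRAT-P this limit is $\langle\mathbf r^P,\mathbf y\rangle$. For BRAT-D, multiplying it by $\lambda$ gives $\langle\mathbf r^D,\mathbf y\rangle$. ∎

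## Appendix B. Bounding the Weights

*Proof of Lemma 1.* By (2), we may iterate (3) to obtain

$$
\mathbf w=\sum_{l\ge0}\theta^l\mathbf v_l,\qquad \mathbf v_l=(\mathbf I-\mathbf K)^l\mathbf k .
$$

Again by (2) and (3),

$$
\|\mathbf v_l\|\le\|\mathbf k\|=\|(1-\theta)\mathbf w+\theta\mathbf K\mathbf w\|\le\|\mathbf w\|.
$$

Points more than $h$ apart never share a leaf. By induction, $\mathbf v_l$ is therefore supported on the indices $i$ with $\|x_i-x\|\le(l+1)h$. If $N_l$ is the number of these indices, Cauchy–Schwarz gives

$$
M_p\le\|\mathbf w\|\sum_{l\ge0}\theta^l\big((l+1)h\big)^p\sqrt{N_l}.
$$

Finally, $\mathbb E\sqrt{N_l}\le\sqrt{\mathbb EN_l}\le\sqrt{c_2n(2(l+1)h)^d}$, and $\sum_l\theta^l(l+1)^{p+d/2}<\infty$. ∎

## Appendix C. Proof for Theorem 2

The factor $c$ cancels, so both ratios in the theorem have the form

$$
T_n=\frac{\langle\mathbf w,\boldsymbol\epsilon\rangle}{\|\mathbf w\|}+\frac{\beta}{\|\mathbf w\|},\qquad
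\beta=\langle\mathbf w,f(\mathbf X)\rangle-f(x).
$$

We show that $\|\mathbf w\|_\infty$ and $\beta$ are negligible relative to $\|\mathbf w\|$. Put $m=n^{1/(d+2)}$ and take $n$ large.

**Step 1: Points in leaves.** Consider the open boxes with corners in $\{0,\frac1n,\dots,1\}^d$ and probability at least $2m/n$. Let $\Omega_n$ be the event that each contains at least $m$ training points. For a binomial variable $Z$, Chernoff's bound states that $\mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$. Hence

$$
\mathbb P(\Omega_n^c)\le(n+1)^{2d}e^{-m/4}\longrightarrow0 .
$$

A leaf meeting $\mathcal X$ has probability at least $c_0c_1n^\nu m/n$. Rounding its faces inward to the grid loses at most $2dc_2/n$, so it contains one of these boxes. On $\Omega_n$, formula (1) therefore gives, for all $u\in\mathcal X$,

$$
0\le k_j(u)\le\frac1m,\qquad
|1-\langle\mathbf k(u),\mathbf 1\rangle|\le e^{-\xi m}\le\frac1m. \tag{6}
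$$

These bounds apply to $\mathbf k$ and to every row of $\mathbf K$.

**Step 2: The largest weight and the bias.** Equation (3) and the symmetry of $\mathbf K$ give

$$
(1-\theta)\mathbf w=\mathbf k-\theta\mathbf K\mathbf w,\qquad
\langle\mathbf w,\mathbf 1\rangle=\langle\mathbf k,\mathbf 1\rangle+\theta\langle\mathbf w,\mathbf 1-\mathbf K\mathbf 1\rangle .
$$

On $\Omega_n$, it follows from (6) that

$$
(1-\theta)\|\mathbf w\|_\infty\le\frac{1+M_0}{m},\qquad
|\langle\mathbf w,\mathbf 1\rangle-1|\le\frac{1+M_0}{m}.
$$

For $m\ge2$, the second inequality gives $1\le M_0+(1+M_0)/2$, so $M_0\ge1/3$. Thus $\mathbf w\ne0$, and both right sides are at most $4M_0/m$. Since $f$ is Lipschitz,

$$
|\beta|\le\sum_i|w_i|\,|f(x_i)-f(x)|+|f(x)|\,|\langle\mathbf w,\mathbf 1\rangle-1|
\le LM_1+\frac{4|f(x)|M_0}{m}.
$$

Lemma 1 now yields

$$
\mathbb E\left[1_{\Omega_n}\frac{\|\mathbf w\|_\infty+|\beta|}{\|\mathbf w\|}\right]
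\le C\sqrt{nh^d}\,\Big(\frac1m+h\Big)
=O\big(n^{\frac1{2d+2}-\frac1{d+2}}\big)\longrightarrow0. \tag{7}
$$

**Step 3: Normality.** For a deterministic unit vector $\mathbf a$ and any $\delta>0$,

$$
\sum_i\mathbb E\big[a_i^2\epsilon_i^2\,1\{|a_i\epsilon_i|>\delta\}\big]
\le\mathbb E\big[\epsilon_1^2\,1\{|\epsilon_1|>\delta/\|\mathbf a\|_\infty\}\big].
$$

The right side tends to zero as $\|\mathbf a\|_\infty\to0$, which is Lindeberg's condition. So $\langle\mathbf a,\boldsymbol\epsilon\rangle\xrightarrow{d}\mathcal N(0,\sigma^2)$ along every such sequence of unit vectors (Feller, 1971). Equivalently, the Kolmogorov distance between the two laws is at most $\omega(\|\mathbf a\|_\infty)$, for a nondecreasing function $\omega\le1$ with $\omega(0+)=0$.

By Assumption 1, $\mathbf w$ and $\Omega_n$ are jointly independent of $\boldsymbol\epsilon$. We may therefore apply this bound conditionally with $\mathbf a=\mathbf w/\|\mathbf w\|$. The Kolmogorov distance from the first term of $T_n$ to $\mathcal N(0,\sigma^2)$ is at most

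$$
\mathbb P(\Omega_n^c)+\mathbb E\big[1_{\Omega_n}\,\omega(\|\mathbf w\|_\infty/\|\mathbf w\|)\big],
$$

which tends to zero by (7) and bounded convergence. The second term of $T_n$ tends to zero in probability by (7). Slutsky's theorem completes the proof. ∎

## Appendix D. Proof for Corollary 1

The Berry–Esseen theorem (Feller, 1971) states that if $Z_i$ are independent and centered, with variances summing to one, then the Kolmogorov distance from $\sum_iZ_i$ to $\mathcal N(0,1)$ is at most an absolute constant times $\sum_i\mathbb E|Z_i|^3$. For a unit vector, $\sum_i|a_i|^3\le\|\mathbf a\|_\infty$, so in Step 3 we may take $\omega(\tau)\le C\tau$.

Since $\Phi$ is 1-Lipschitz, the shift $\beta/\|\mathbf w\|$ adds at most $|\beta|/(\sigma\|\mathbf w\|)$ to the conditional distance. Taking expectations bounds the distance in the corollary by $\mathbb P(\Omega_n^c)$ plus a constant times the left side of (7). The constants depend on $x$ only through $|f(x)|$, which is bounded on $\mathcal X$. Finally, $\frac1{2d+2}-\frac1{d+2}=-\frac{d}{2(d+1)(d+2)}$. ∎
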